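# When Does Routing Control Survive Driver Non-compliance in Multi-Commodity Networks with Finite Storage?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drivers who reject route advice send a random amount of traffic into roads that may have no room for it. We ask when mean compliance rates nevertheless determine the throughput. We consider divisible traffic on arbitrary networks, with cycles and with commodities that mix on each road. The operator may advise drivers and meter roads, but cannot separate commodities, overrule a refusal, or overfill a road. Compliance rates may be arbitrarily dependent across junctions; only lower bounds on their means given the past are known. We show that a static flow plan with a margin $\varepsilon$ in both capacity and compliance can be sustained from initially empty roads, provided that each road can accept its peak inflow while storing $O(\varepsilon^{-2}\log(N/\varepsilon))$ time steps of flow. Here $N$ is the number of advice options in use. For one commodity, $O(\varepsilon^{-2}\log\Delta)$ steps suffice, where $\Delta$ is the junction degree, and this order is optimal in the worst case. The compliance margin is essential: without it, a corridor can lose nearly all of its throughput under every such policy, unless the storage of its roads grows linearly with its length.

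## I. Introduction

### A. Motivation

Route guidance is usually planned with average quantities. If 30% of drivers accept a detour, the planner moves 30% of the advised flow and checks the link capacities. The actual compliance rate fluctuates, however, and roads have finite storage. Errors made at different junctions travel downstream and add up. On a road shared by drivers with different destinations, a signal cannot remove the surplus of one group without also holding back the others.

Tang, Jin and Ozbay [1] studied random compliance on two parallel links. For unlimited storage, they gave a static stability test that involves only mean rates. For finite storage, they obtained upper and lower throughput bounds with a gap between them, and observed a substantial loss due to spillback. They proposed cyclic networks and multiple commodities as further problems. We treat both, from the viewpoint of an operator who is free to design the control.

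### B. Related work

For deterministic single-commodity networks, monotone distributed routing achieves maximal throughput [2]. Under random disruptions, Tang and Jin [3] obtained max-flow min-cut results for acyclic networks with one origin and one destination, assuming either observable disruptions or unlimited storage. Stability conditions for mixed commodities are available for deterministic networks with prescribed routing [4], [5]. Control of partly controllable packet networks is studied in [6], with unbounded queues.

Finite-buffer throughput guarantees for packet and processing networks [7], [8] let the controller choose which class to serve and where to send it. Fork-join networks can keep a positive throughput with fixed buffers as they grow [9], but their routes are not random. For independent customers with exponential service, stopping the network while a queue is saturated preserves a product form [10], which leads to logarithmic buffers. That argument does not cover compliance rates shared by many drivers. In our model, such rates can force linear storage.

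Our proofs borrow proportional betting [11], higher-order noise shaping from sigma-delta quantization [12], local synchronization [13], shadow traffic [14], a smoothing estimate for averaged contractions in the spirit of [15], and the second-moment method of hypothesis testing [16].

### C. Our contributions

We study two questions:

1. When can a plan based on mean compliance be carried out on a general network with finite storage?
2. How much storage does this take, and what is lost without it?

For the first question, we give a static sufficient condition and an explicit policy for any topology and any number of proportionally mixed commodities (Theorem 1). The plan must leave a margin in compliance as well as in capacity. The required storage is then logarithmic in the number of advice options, with no further dependence on route lengths or capacity ratios. The main idea is to use advice to keep the first three time integrals of every compliance error small. Mixing on the roads damps such errors fast enough that their total effect is bounded on every sample path.

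For the second question, we show that with one commodity the storage need only depend on the margin and the junction degree (Theorem 2). For spatial-queue roads with this much storage, two linear programs bracket the throughput (Corollary 1). Finally, we show that the compliance margin cannot be dropped, that the order in Theorem 2 is optimal, and that the logarithm in Theorem 1 is necessary when degrees are unrestricted (Theorem 3).

Our setting differs from [1] in three respects. The operator may meter traffic. A refusal is final. Stability is proved from lightly loaded roads, with arbitrary origin queues.

Section II gives the model. Sections III and IV treat several commodities and one commodity, respectively. Section V analyzes throughput, and Section VI concludes.

## II. Modeling and formulation

A network has finitely many links, each of which is an *origin* or a *road*. The successors of a link are roads other than itself, and cycles are allowed. Traffic belongs to finitely many commodities, and each origin serves one of them. Let $X_i^k(t)$ be the amount of commodity $k$ on link $i$ at step $t$, and let $X_i=\sum_kX_i^k$. Contents are measured in vehicles and flows in vehicles per step.

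**Assumption 1 (Sending and receiving flows).** Road $i$ has a non-decreasing sending flow $f_i$ and a non-increasing receiving flow $r_i$, with $0\le f_i(x)\le x$ and $0\le r_i(x)\le(x_i^{\max}-x)_+$. Origin $o$ has unlimited storage and sending flow $f_o(x)=\min\{x,Q_o\}$.

Without advice, a share $d_{ij}^k\ge0$ of commodity $k$ turns from link $i$ into its successor $j$. The remaining share $1-\sum_jd_{ij}^k\ge0$ leaves the network. An *advice option* is a triple $a=(k,i,j)$, meaning that commodity $k$ may be advised to turn from $i$ into its successor $j$. We write $\beta_a$ and $\beta_{ij}^k$ interchangeably, and likewise for other quantities. They are zero for triples that are not options.

At each step, the operator chooses releases $F_i\in[0,f_i(X_i)]$ and advice proportions $\beta_{ij}^k\ge0$ with $\sum_j\beta_{ij}^k\le1$. Commodities are mixed, so the release of commodity $k$ is $F_i^k=F_iX_i^k/X_i$, with $0/0=0$. Compliance rates $C_a(t)\in[0,1]$ are then realized, and drivers who refuse keep their habits. The resulting turning ratios are
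$$\tilde\beta_{ij}^k=\beta_{ij}^kC_{ij}^k+d_{ij}^k\Big(1-\sum_l\beta_{il}^kC_{il}^k\Big).\tag{1}$$
With one preferred road and one alternative, these are the ratios of [1]. Roads $j$ and origins $o$ evolve by
$$X_j^k(t+1)=X_j^k(t)-F_j^k+\sum_i\tilde\beta_{ij}^kF_i^k,\qquad X_o(t+1)=X_o(t)-F_o+D_o(t).\tag{2}$$

Let $\mathcal F_t$ be the history up to and including the decisions at step $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 2 (Demand and compliance).** There are constants $\bar D$, $\alpha_o>0$ and $c_a$ such that
$$0\le D_o(t)\le\bar D,\qquad \mathbb E_tD_o(t)=\alpha_o,\qquad \mathbb E_tC_a(t)\ge c_a .$$

No independence is assumed. Compliance may depend on traffic, with $c_a$ a lower bound over the states visited. The operator observes past compliance rates. If nobody received advice $a$ at some step, it may record $C_a=1$, which changes no actual flow and preserves Assumption 2.

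**Definition 1 (Admissibility and stability).** A policy is *admissible* if, almost surely,
$$\sum_{i,k}\tilde\beta_{ij}^kF_i^k\le r_j(X_j)\quad\text{for every road }j\text{ and every step}.\tag{3}$$
It is *stabilizing* if also $\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\sum_iX_i(s)<\infty$.

Condition (3) is how spillback enters: traffic must wait upstream whenever it might not fit downstream. The junction rule of [1] instead truncates an excessive flow and splits the blocked traffic again at the next step. Theorems 1 and 2 hold under that rule too, because their policies never trigger truncation. Our upper bounds on throughput concern admissible policies only.

Given planned compliance rates $p_a$, a *$p$-plan* consists of link flows $\lambda_i^k\ge0$ and advised flows $y_a\ge0$ such that $\sum_jy_{ij}^k\le\lambda_i^k$ and, for each road $j$,
$$\lambda_j^k=\sum_i\lambda_{ij}^k,\qquad \lambda_{ij}^k:=p_{ij}^ky_{ij}^k+d_{ij}^k\Big(\lambda_i^k-\sum_lp_{il}^ky_{il}^k\Big).\tag{4}$$
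An origin carries only its own commodity. We put $\lambda_i=\sum_k\lambda_i^k$ and call option $a$ *active* if $y_a>0$.

**Definition 2 (Margin).** A plan has *margin* $\varepsilon\in(0,1/2]$ if $\alpha_o\le(1-\varepsilon)\lambda_o$ and $\lambda_o\le Q_o$ at every origin, and $\varepsilon\le p_a\le c_a-\varepsilon$ for every active option.

Such a plan has two properties that we use repeatedly. First, its *peak inflows* satisfy
$$\mu_j^k:=\sum_i\big(y_{ij}^k+d_{ij}^k\lambda_i^k\big)\le\lambda_j^k/\varepsilon,\qquad \mu_j:=\sum_k\mu_j^k.\tag{5}$$
Second, for $a=(k,i,l)$ put $v_a=p_a(1-p_a)$ and $\pi_{aj}=\mathbf 1\{l=j\}-d_{ij}^k$. Thus $\pi_{aj}$ is the change in the inflow of road $j$ per complying driver. Since $|\pi_{aj}|v_a\le p_a\mathbf 1\{l=j\}+(1-p_a)d_{ij}^k$, equation (4) gives
$$\sum_{a\text{ of commodity }k}|\pi_{aj}|\,y_av_a\le\lambda_j^k.\tag{6}$$

Throughout, $K$ is a sufficiently large absolute constant, and $\|\cdot\|$ is the maximum norm or its induced matrix norm.

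## III. Stability analysis of networks with mixed commodities

Our main result is the following.

**Theorem 1.** *Under Assumptions 1–2, consider a plan with margin $\varepsilon$ and at most $N\ge1$ active options. Suppose that for each road there is a number $T_i\ge K\varepsilon^{-2}\log(N/\varepsilon)$ such that, with $\theta_i=(1+\varepsilon)T_i\lambda_i$,*
$$f_i(x)\ge x/T_i\ \text{ for }0\le x\le\theta_i,\qquad r_i(\theta_i)\ge(1+\varepsilon)\mu_i.\tag{7}$$
*Then one policy is stabilizing from every initial state with $X_i^k(0)\le T_i\lambda_i^k$ on the roads. It keeps $X_i(t)\le\theta_i$ on every road and every sample path. At each step, with probability at least $1-\varepsilon/12$, all roads release exactly $X_i/T_i$.*

If $f_i(x)=\min\{x/T_i,Q_i\}$, then $T_i$ is the free-flow travel time in steps. The last assertion then says that roads are rarely metered: most of the time the policy only gives advice and meters the origins. Some restriction on the initial state is unavoidable, since a fully jammed cycle may be unable to move.

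### A. Numerical example

Take the two roads of [1], fed by an origin of capacity 1. Per unit time, their sending flows are $\min\{x,0.6\}$ and $\min\{0.8x,0.4\}$, and their receiving flows are $1.2-0.5x$ and $0.8-0.4x$. With time step $\delta$, we have $T_1=1/\delta$ and $T_2=1.25/\delta$.

Let $c=0.3$. Choose $p=0.3-\varepsilon$ and, per unit time, $\lambda_o=0.8$ and $y=0.69$. As $\varepsilon\to0$, the road flows tend to $0.593$ and $0.207$, which are below capacity. The receiving flows at $\theta_i$ tend to $0.9035$ and $0.6965$, which exceed the peaks $0.8$ and $0.69$. Theorem 1 therefore certifies each mean demand below $0.8$ once $\delta$ is small enough, whatever the distribution of compliance.

### B. Credits and clocks

Both of our policies use the following mechanism. Every active option keeps a *credit*, which rises when drivers comply more than planned. Traffic is released at the speed of a *clock*. A clock slows down in proportion to a low credit, so that no run of refusals can exhaust it.

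Consider finitely many clocks with a symmetric neighbor relation, and assign each active option to one clock. Suppose each clock has at most $N$ options and at most $M$ neighbors, where $M,N\ge1$. Put
$$\rho=1-\frac\varepsilon2,\quad \zeta=\frac{\varepsilon^2}{2000N},\quad \gamma=\frac\zeta2,\quad G=2+\frac{\log(48MN)}\gamma,\quad H=1+\log\frac{1152N}{\zeta\varepsilon}.$$

Clock $m$ has speed $u_m(t)$, reading $\tau_m(t)=\sum_{s<t}u_m(s)$, and lag $\ell_m$, where $\ell_m(0)=0$ and $\ell_m(t+1)=(\ell_m(t)+\rho-u_m(t))_+$. Its speed limit is $\bar u_m=1$ if it has no neighbors, and $\bar u_m=\min\{1,\rho+\ell_m\}$ otherwise. Its speed is
$$u_m=\min\Big\{\bar u_m,\ \min_{a\text{ of }m}w_a,\ \min_{n\text{ neighbor of }m}(\tau_n+G-\tau_m)\Big\}.\tag{8}$$

The credit of an option $a$ of clock $m$ starts at $w_a(0)=H$. The indicator $b_a=\mathbf 1\{w_a<H\}$ switches the advice on, and
$$w_a(t+1)=w_a(t)+\frac{\varepsilon}{500v_a}\,u_m\xi_a,\qquad \xi_a=z_a(b_aC_a-p_a)+g_a.\tag{9}$$
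Here $z_a(t)$ and $g_a(t)$ are $\mathcal F_t$-measurable inputs, specified by the policy, which should satisfy
$$1/2\le z_a\le3/2,\qquad |g_a|\le\varepsilon/4.\tag{10}$$

The following two lemmas are proved in the Appendix.

**Lemma 1.**

*(i) If (10) holds before step $t$, then at step $t$ all speeds are positive, neighbors satisfy $|\tau_m-\tau_n|\le G$, and every option $a$ of clock $m$ satisfies*
$$\Big|\sum_{s<t}u_m(s)\xi_a(s)\Big|\le 500Hv_a/\varepsilon .$$

*(ii) If (10) always holds, then $\mathbb P(u_m(t)<\bar u_m(t))\le\varepsilon/12$ and $\mathbb E\ell_m(t)\le1/\gamma$ for all $m$ and $t$.*

*(iii) Suppose in addition that origin $o$ releases $\min\{X_o,\sum_my_mu_m\}$, with constants $y_m\ge0$ summing to $\lambda_o$. Then*
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb EX_o(s)\le\frac{\lambda_o^2+\bar D^2}{\varepsilon\lambda_o}+\frac{\lambda_o}\gamma .$$

**Lemma 2.** *Let $W$ be a square matrix with $\|W\|\le1$, let $A=W-I$, and let $\eta_s\in[0,1/2]$. Then, for every $t$,*
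$$\sum_{s<t}\eta_s\Big\|A^3\prod_{s<r<t}(I+\eta_rA)\Big\|\le148 .$$

Lemma 2 needs no information about the size or the cycles of the network. Its proof gains the inverse square root of the elapsed time from each factor $A$. Three factors make this rate integrable, which is why we control three integrals of the error.

### C. Proof of Theorem 1

We use a single clock, with speed $u$ and no neighbors, for all active options. Put $T=80000H/\varepsilon^2$ and $\eta_t=u(t)/T\le1/2$. Since $H=O(\log(N/\varepsilon))$, we have $T\le T_i$ when $K$ is large. The policy is
$$F_i=uX_i/T_i,\qquad F_o=\min\{X_o,u\lambda_o\},\qquad \beta_a=b_ay_a/\lambda_i^k\quad\text{for active }a=(k,i,j),\tag{11}$$
with no other advice. We now specify $z_a$ and $g_a$ and verify the claims.

*Step 1: A shadow network.* Let $V_j^k$ start from $T_j\lambda_j^k$ and follow the road equation in (2) with the actual ratios $\tilde\beta$, but with releases $uV_i^k/T_i$ from roads and $u\lambda_o$ from origins. This recursion is linear with non-negative coefficients, so $X_j^k\le V_j^k$ at all times. If $\lambda_j^k=0$, then $\mu_j^k=0$ by (5), and induction shows that $V_j^k$ stays zero. We discard such pairs $(j,k)$.

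Put $z_j^k=V_j^k/(T_j\lambda_j^k)$ on roads and $z_o^k=1$ on origins. For an active option $a=(k,i,l)$, set
$$z_a=z_i^k,\qquad e_a=z_a(b_aC_a-p_a)/v_a .$$
By (1), (4) and (11),
$$z_j^k(t+1)-z_j^k(t)=\frac{u}{T_j}\Big(\sum_i\frac{\lambda_{ij}^k}{\lambda_j^k}z_i^k-z_j^k+\sum_{a\text{ of commodity }k}\frac{\pi_{aj}y_av_a}{\lambda_j^k}\,e_a\Big).$$
Let $x$ be the vector of deviations $z_j^k-1$ on the roads. The weights $\lambda_{ij}^k/\lambda_j^k$ sum to one, so
$$x(t+1)=x(t)+\eta_t\big(Ax(t)+Je(t)\big),\qquad x(0)=0,\qquad A=W-I.\tag{12}$$
Row $(j,k)$ of $W$ has diagonal entry $1-T/T_j$ and entries $(T/T_j)\lambda_{ij}^k/\lambda_j^k$ in the columns $(i,k)$ of other roads. Row $(j,k)$ of $J$ has entries $(T/T_j)\pi_{aj}y_av_a/\lambda_j^k$ for options of commodity $k$. Hence $\|W\|\le1$, and $\|J\|\le1$ by (6).

*Step 2: Shaping the errors.* Define vectors $E_1,E_2,E_3$, indexed by the active options and initially zero, by
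$$E_1(t+1)=E_1+\eta_te,\qquad E_2(t+1)=E_2+\eta_tE_1,\qquad E_3(t+1)=E_3+\eta_tE_2 ,$$
where the right-hand sides are evaluated at step $t$. We complete the policy by setting
$$g_a=v_a(2E_1+E_2)_a .$$
Then $\xi_a=v_a(e+2E_1+E_2)_a$, and therefore
$$(E_1+2E_2+E_3)_a(t)=\frac1{Tv_a}\sum_{s<t}u(s)\xi_a(s).\tag{13}$$

*Step 3: A bound on every sample path.* We show by induction that $\|x(t)\|\le\varepsilon$ and that (10) holds at step $t$. Both are true at $t=0$. Suppose they hold before step $t$, and put $\varepsilon_0=500H/(\varepsilon T)=\varepsilon/160$.

Lemma 1(i) and (13) give $\|E_1+2E_2+E_3\|\le\varepsilon_0$ up to and including step $t$. Moreover,
$$\begin{aligned}(E_2+E_3)(s+1)&=(1-\eta_s)(E_2+E_3)(s)+\eta_s(E_1+2E_2+E_3)(s),\\ E_3(s+1)&=(1-\eta_s)E_3(s)+\eta_s(E_2+E_3)(s).\end{aligned}$$
These are convex combinations, so $\|E_2+E_3\|\le\varepsilon_0$ and $\|E_3\|\le\varepsilon_0$ up to step $t$. Hence $\|E_2\|\le2\varepsilon_0$ and $\|E_1\|\le4\varepsilon_0$. In particular, $|g_a(t)|\le10\varepsilon_0/4\le\varepsilon/4$.

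Now put $q=x-JE_1-AJE_2-A^2JE_3$. Equation (12) gives
$$q(s+1)=(I+\eta_sA)q(s)+\eta_sA^3JE_3(s),\qquad q(0)=0 .$$
By Lemma 2, $\|q(t)\|\le148\varepsilon_0$. Since $\|A\|\le2$,
$$\|x(t)\|\le(4+4+4+148)\varepsilon_0=\varepsilon .$$
Thus $z_a(t)\in[1/2,3/2]$, which closes the induction.

*Step 4: Admissibility and stability.* We have shown that $X_i^k\le V_i^k\le(1+\varepsilon)T_i\lambda_i^k$, so $X_i\le\theta_i$. By (7), $F_i\le X_i/T_i\le f_i(X_i)$. Origin releases are feasible because $\lambda_o\le Q_o$.

Furthermore, $F_i^k\le(1+\varepsilon)\lambda_i^k$ and $\tilde\beta_{ij}^k\le y_{ij}^k/\lambda_i^k+d_{ij}^k$. The inflow of road $j$ is therefore at most $(1+\varepsilon)\mu_j\le r_j(X_j)$, which is (3).

Road contents are bounded, and Lemma 1(iii) bounds the origin queues. Finally, Lemma 1(ii) gives $\mathbb P(u(t)=1)\ge1-\varepsilon/12$. ∎

## IV. Stability analysis of networks with one commodity

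The policy above slows the whole network when a single credit is low, which accounts for the factor $\log N$. With one commodity there is no composition to preserve, and slowdowns can remain local. Let $\Delta\ge2$ bound the numbers of predecessors and of successors of every link.

**Theorem 2.** *Under Assumptions 1–2, consider one commodity and a plan with margin $\varepsilon$. Let $T=K\varepsilon^{-2}\log\Delta$. Suppose that each road has a level $\theta_i\ge0$ with*
$$f_i(\theta_i)\ge\lambda_i,\qquad r_i(\theta_i+T\lambda_i)\ge\mu_i.\tag{14}$$
*Then one policy is stabilizing from every initial state with $X_i(0)\le\theta_i$ on the roads. Once the plan is fixed, links exchange information only with adjacent links.*

### A. Proof of Theorem 2

Divide the planned flow of link $i$ into *streams*: one of rate $y_a$ for each active option at $i$, and an unadvised one of rate $\lambda_i-\sum_jy_{ij}$. Discard streams of rate zero, and denote the rate of stream $m$ by $y_m$.

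Give each stream its own clock, and assign each active option to the clock of its stream. Two clocks are neighbors if their links are adjacent. We apply Lemma 1 with $N=1$, $M=2\Delta(\Delta+1)$, $z_a=1$ and $g_a=0$.

With $\theta_o=0$ at origins, the policy is
$$U_i=\sum_{m\text{ of }i}y_mu_m,\qquad F_i=\min\{U_i,(X_i-\theta_i)_+\},\qquad \beta_a=b_ay_au_a/U_i ,$$
where $u_a$ is the speed of the stream of option $a$. Roads with $\lambda_i=0$ neither send nor receive. Since $U_i\le\lambda_i$, condition (14) and $\lambda_o\le Q_o$ give $F_i\le f_i(X_i)$.

Let $\tilde U_j=\sum_i\tilde\beta_{ij}U_i$. It is at least the actual inflow of road $j$ and at most $\mu_j$. Let $\chi_{mj}\ge0$ be the planned share of stream $m$ that enters $j$, so that $\sum_my_m\chi_{mj}=\lambda_j$. Then
$$\sum_{s<t}(\tilde U_j-U_j)=\Big(\sum_my_m\chi_{mj}\tau_m(t)-\sum_{n\text{ of }j}y_n\tau_n(t)\Big)+\sum_a\pi_{aj}y_a\sum_{s<t}u_a\xi_a .$$
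The bracket is $\lambda_j$ times a difference of two weighted averages of neighboring clocks. By Lemma 1(i) and (6), the whole expression has absolute value at most $T'\lambda_j$, where $T'=G+500H/\varepsilon$. For large $K$ we have $2T'+1\le T$, and hence
$$V_j(t):=(T'+1)\lambda_j+\sum_{s<t}(\tilde U_j-U_j)\in[\lambda_j,\,T\lambda_j].$$

We claim that $X_j\le\theta_j+V_j$. This holds initially. If it holds at step $t$, then $V_j\ge U_j$ gives
$$X_j-F_j\le\max\{\theta_j,\,X_j-U_j\}\le\theta_j+V_j-U_j .$$
Adding the inflow proves the claim at step $t+1$.

Thus $X_j\le\theta_j+T\lambda_j$, and (14) implies (3). Lemma 1(iii) bounds the origin queues. ∎

## V. Throughput analysis

To isolate the effect of storage, we consider *spatial-queue* roads:
$$f_i(x)=\min\{x,Q_i\},\qquad r_i(x)=(BQ_i-x)_+,\qquad B\ge1 .$$
Each road thus stores $B$ steps of its capacity flow. In this section we assume $\mathbb E_tC_a(t)=c_a$.

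The *throughput* $s_B$ is the supremum of the factors $s$ for which the demands $sD_o(t)$ admit a stabilizing policy from the empty state. The *static throughput* $s^*(p)$ is the largest $s$ for which a $p$-plan has $\lambda_o=s\alpha_o$ at all origins and $\lambda_i\le Q_i$ on all links. It is the value of a linear program.

**Corollary 1.** *Suppose that the network has at most $N\ge1$ options, and let $\varepsilon\in(0,1/2]$. Put $T=K\varepsilon^{-2}\log(N/\varepsilon)$; with one commodity, one may instead put $T=K\varepsilon^{-2}\log\Delta$. If $B\ge T+1+1/\varepsilon$, then*
$$(1-2\varepsilon)\,s^*\big((c-2\varepsilon)_+\big)\ \le\ s_B\ \le\ s^*(c).$$

Finite storage therefore costs at most a small reduction in capacity and in compliance. The next theorem shows that the second reduction cannot be replaced by any fixed reduction in demand.

**Theorem 3.** *For every $\sigma\in(0,1)$ there is $\kappa>0$ for which the following examples exist. Each is acyclic, has one commodity and constant demand, and has $\{0,1\}$-valued compliance rates that are i.i.d. over time.*

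*(a) For each $L\ge1$, there is a network with $2L+1$ links and $\Delta=2$ such that $s^*(c)=1$, but $s_B\le\sigma$ whenever $B\le\kappa L$.*

*(b) The conclusion of (a) also holds with compliance rates independent across junctions, on a network with $\Delta=2$ and at most $e^{L/\kappa}$ links.*

*(c) For each $\varepsilon\in(0,1/8]$ and $\Delta\ge2$, there is a network of degree $\Delta$ such that $s^*(c-2\varepsilon)=1$, but $s_B\le\sigma$ whenever $B\le\kappa\varepsilon^{-2}\log\Delta$. Its number $N$ of options satisfies $\log N\le(\kappa\varepsilon)^{-1}\log\Delta$.*

Part (c) matches the order in Theorem 2. For fixed $\varepsilon$ and unrestricted degree, it also shows that storage of order $\log N$ is necessary.

### A. Proof of Corollary 1

Under a stabilizing policy, $\mathbb E\sum_iX_i(t)$ is bounded along some sequence $t\to\infty$. Along a subsequence, the time averages of $\mathbb EF_i^k$ and $\mathbb E[\beta_{ij}^kF_i^k]$ converge. Taking expectations in (1)–(2) shows that their limits form a $c$-plan with $\lambda_o=s\alpha_o$ and $\lambda_i\le Q_i$. This proves the upper bound.

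For the lower bound, take an optimal $(c-2\varepsilon)_+$-plan, whose value we may assume positive. If $c_a\le2\varepsilon$, set $y_a=0$. Otherwise set $p_a=c_a-\varepsilon$ and multiply $y_a$ by $(c_a-2\varepsilon)/(c_a-\varepsilon)$. The diverted flows $p_ay_a$ are unchanged. Now divide all flows by $1+\varepsilon$.

The resulting plan has margin $\varepsilon$ for the demand factor $\frac{1-\varepsilon}{1+\varepsilon}s^*((c-2\varepsilon)_+)$. By (5), it satisfies (7) with $T_i=T$, or (14) with $\theta_i=\lambda_i$. Theorem 1 or Theorem 2 applies, and $\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon$. ∎

### B. Proof of Theorem 3

*The networks.* A *corridor* has main links $0,\dots,L$ with capacities $2^{-l}$, which drivers follow by habit. Each link $l<L$ has one advice option, an off-ramp of capacity $2^{-l-1}$. Traffic leaves the network from the off-ramps and from link $L$.

Take a complete $\Delta$-ary tree of links with depth $h\ge0$. Its root is the origin, with $D_o\equiv1$. Links at depth $l$ have capacity $\Delta^{-l}$, and traffic splits equally without advice. Each leaf is link $0$ of its own corridor, with capacities scaled by $\Delta^{-h}$. At compliance $1/2$, advising everybody loads each link exactly to capacity, so $s^*(1/2)=1$.

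Compliance rates are Bernoulli variables with mean $c\in[1/2,3/4]$, independent over time and across corridors. Each corridor uses $\nu$ independent variables per step: either one shared by its junctions ($\nu=1$) or one per junction ($\nu=L$).

*A general bound.* For $\varepsilon\in(0,1/2)$ and any integer $n\ge1$, we claim that
$$s_B\le e^{-\varepsilon L}+\frac Bn\Big(h+\frac1{2\varepsilon}\Big)+\sqrt{\frac{e^{\nu\chi n}-1}{\Delta^h}},\qquad \chi=\frac{(c-\frac12+\varepsilon)^2}{c(1-c)}.\tag{15}$$
The idea is that the operator cannot tell, within $n$ steps, whether some corridor has slightly too little compliance.

Fix an admissible policy and a window of $n$ steps. Let $\mathbb P_m$ be the law under which the compliance variables of corridor $m$ have mean $\frac12-\varepsilon$ during this window, with everything else unchanged. It is absolutely continuous with respect to $\mathbb P$, so road contents still lie in $[0,BQ_i]$.

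Let $\phi_i\le n$ be the expected release of link $i$ in the window under $\mathbb P_m$, divided by $Q_i$. Along the tree, conservation gives $\phi_{\rm child}\ge\phi_{\rm parent}-B$. Along corridor $m$, the expected share that stays on the main links is at least $\frac12+\varepsilon$, so
$$\phi_{l+1}\ge(1+2\varepsilon)\phi_l-B .$$
Iterating, and using $1+2\varepsilon\ge e^{\varepsilon}$, we obtain
$$\phi_{\rm root}\le ne^{-\varepsilon L}+B\Big(h+\frac1{2\varepsilon}\Big).\tag{16}$$

Under $\mathbb P$, the likelihood ratios $d\mathbb P_m/d\mathbb P$ are independent, with mean one and second moment $(1+\chi)^{\nu n}$. Their average $\Lambda$ over the $\Delta^h$ corridors thus has variance at most $(e^{\nu\chi n}-1)/\Delta^h$. The total release $Y\in[0,n]$ of the origin in the window satisfies
$$\mathbb EY\le\mathbb E[\Lambda Y]+n\,\mathbb E|\Lambda-1| ,$$
and (16) bounds $\mathbb E[\Lambda Y]$. Hence $\mathbb EY/n$ is at most the right-hand side of (15), in every window. Any larger demand makes the expected origin queue grow linearly, which proves (15).

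*Choice of parameters.* Put $r=\log(3/\sigma)>1$. In each case we make all three terms of (15) at most $\sigma/3$. In (a) and (b) we may assume that $L$ is large, because $1\le B\le\kappa L$.

(a) Take $c=1/2$, $h=0$, $\nu=1$, $\varepsilon=r/L$ and $n=\lfloor\sigma^2/(72\varepsilon^2)\rfloor$. Then $\chi=4\varepsilon^2$ and $e^{\chi n}-1\le\sigma^2/9$. The middle term is at most $72rB/(\sigma^2L)$, which is at most $\sigma/3$ for small $\kappa$.

(b) Take $c=1/2$, $\Delta=2$, $\nu=L$, $\varepsilon=r/L$, $n=L^2$ and $h=\lceil(4r^2L+2r)/\log2\rceil$. Then $\nu\chi n=4r^2L$, so the last term is at most $e^{-r}$. The middle term is $O(r^2B/L)$, and there are $e^{O(r^2L)}$ links. A small $\kappa$ again suffices.

(c) Take $c=\frac12+2\varepsilon$, $\nu=1$, $h=L=\lceil r/\varepsilon\rceil$ and $n=\lfloor h\log\Delta/(96\varepsilon^2)\rfloor$, which is at least one. Then $\chi\le48\varepsilon^2$, so the last term is at most $\Delta^{-h/4}\le e^{-r}$. The middle term is at most $288B\varepsilon^2/\log\Delta$. Finally, $N=L\Delta^L$, so $\log N\le2L\log\Delta$. Both requirements hold for small $\kappa$. ∎

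## VI. Concluding remarks

We studied route advice and metering for divisible traffic under random, final refusals. With a margin in capacity and compliance, a plan based on mean rates can be sustained on any network of proportionally mixed commodities, using logarithmic storage. With one commodity, the worst-case storage requirement has order $\varepsilon^{-2}\log\Delta$. Without the compliance margin, the same static calculation can overestimate throughput by an arbitrarily large factor.

Our constants are large and have not been optimized, so the results give scaling laws rather than design values. We have not determined whether mixed commodities need any growth of storage with $N$ when degrees are bounded, nor whether the power of $\varepsilon$ in Theorem 1 is optimal for a given $N$. Indivisible vehicles and control without any metering also remain to be studied.

## Appendix

### A. Proof of Lemma 1

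Write $Z_a=\varepsilon\xi_a/(500v_a)$. For active options, $\varepsilon/2\le v_a\le1/4$. Under (10) we have $|\xi_a|\le2$, and so $|Z_a|<1/100$.

*Part (i).* Since $u_m\le w_a$, credits stay positive. If $w_a\ge H$, then $\xi_a\le-p_a/2+\varepsilon/4<0$, so credits never exceed $H+1$. Thus $|w_a-H|\le H$, which by (9) is the stated bound on the sum.

For neighbors, (8) gives $\tau_m(t)\le\tau_n(t-1)+G$, that is,
$$\tau_n(t)+G-\tau_m(t)\ge u_n(t-1).\tag{17}$$
Positivity of the speeds and $|\tau_m-\tau_n|\le G$ follow by induction.

*Part (ii).* We first estimate the drift of one credit, omitting subscripts. Suppose that $w<H$, and put $\psi=\mathbb E_tC-p\ge\varepsilon$. Since $C^2\le C$, we have $\mathbb E_t(C-p)^2\le v+\psi$. Hence (10) gives $\mathbb E_t\xi\ge\psi/4$ and $\mathbb E_t\xi^2\le5(v+\psi)$. Using $\varepsilon/v\le2$, we obtain
$$\mathbb E_tZ\ge\frac{\varepsilon\psi}{2000v}\ge\frac{\varepsilon^2}{500},\qquad \mathbb E_tZ^2\le\frac{15\,\varepsilon\psi}{500^2v}\le\frac18\,\mathbb E_tZ .$$

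Let $\varphi(w)=e^{-w}/w$ and $\omega=u+u/w\le2$. We use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, and $e^x\le1+x+x^2$ for $x\le1$. They give
$$\frac{\varphi(w+uZ)}{\varphi(w)}=\frac{e^{-uZ}}{1+uZ/w}\le e^{-\omega Z+\omega Z^2}\le1-\omega Z+4\omega Z^2 .$$
Therefore
$$\mathbb E_t\varphi(w(t+1))\le\Big(1-\frac{\omega\varepsilon^2}{1000}\Big)\varphi(w(t)).\tag{18}$$
If instead $w\ge H$, then $\varphi(w(t+1))\le e^{1-H}$.

Call clock $m$ *slow* if $u_m<\bar u_m$. Call it *held* if $u_m$ is smaller than $\bar u_m$ and than all of its credits, so that a neighbor determines its speed. Let $\Phi_m=\sum_{a\text{ of }m}\varphi(w_a)$.

If the clock is not held, its smallest credit, if there is one, has $\omega\ge1/2$ and contributes at least $\Phi_m/N$. If it is held, then $\Phi_m\le N/u_m$. In either case, (18) yields
$$\mathbb E_t\Phi_m(t+1)\le(1-\zeta)\Phi_m+\frac{\zeta N}{u_m}\mathbf 1\{\text{held}\}+Ne^{1-H}.\tag{19}$$

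Define
$$\Psi_m=e^{\gamma\ell_m},\qquad Y_m=\Psi_m\Phi_m,\qquad S_m=\frac{\Psi_m}{u_m}\mathbf 1\{\text{slow}\},\qquad R_m=\frac{\Psi_m}{u_m}\mathbf 1\{\text{held}\}.$$
We derive four inequalities for these variables.

First, the lag grows by at most one per step, and $e^\gamma(1-\zeta)\le1-\zeta/3$. So (19) gives
$$\mathbb E_tY_m(t+1)\le(1-\zeta/3)Y_m+2\zeta NR_m+2Ne^{1-H}\Psi_m.\tag{20}$$

Second, a clock that is not slow has $\ell_m(t+1)=(\ell_m-\varepsilon/2)_+$. With $\gamma'=1-e^{-\gamma\varepsilon/2}\in[\gamma\varepsilon/4,\gamma]$, this implies $\Psi_m(t+1)\le(1-\gamma')\Psi_m+\gamma'$. A slow clock has $\Psi_m(t+1)\le e^\gamma\Psi_m$ and $\Psi_m\le S_m$. In both cases,
$$\Psi_m(t+1)\le(1-\gamma')\Psi_m+\gamma'+3\gamma S_m.\tag{21}$$

Third, if a clock is slow but not held, its speed equals a credit smaller than one. Hence
$$S_m\le eY_m+R_m.\tag{22}$$

Fourth, suppose that $m$ is held by its neighbor $n$ at step $t+1$. By (17), $u_n(t)\le u_m(t+1)<1$. Clocks with neighbors satisfy $\ell(t)=\rho t-\tau(t)$, because of their speed limit. Therefore
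$$\ell_n(t)\ge\ell_n(t+1)-1\ge\ell_m(t+1)+G-2\ge1 .$$
It follows that $\bar u_n(t)=1$, so $n$ was slow at step $t$. By the choice of $G$,
$$R_m(t+1)\le\frac1{48MN}\sum_{n\text{ neighbor of }m}S_n(t).\tag{23}$$

We now show by induction on $t$ that, for all clocks,
$$\mathbb E\Psi_m\le2,\qquad \mathbb EY_m\le\frac\varepsilon{48},\qquad \mathbb ER_m\le\frac\varepsilon{576N},\qquad \mathbb ES_m\le\frac\varepsilon{12}.$$
At $t=0$, no clock is slow, $\Psi_m=1$, and $Y_m\le Ne^{-H}\le\varepsilon/48$.

Assume the bounds at step $t$. Inequality (21) preserves the first, since $3\gamma\varepsilon/12\le\gamma'$. In (20), each of the last two terms has expectation at most $\zeta\varepsilon/288$, which preserves the second. Inequality (23) gives the third, and (22) then gives the fourth.

Part (ii) follows from $\mathbf 1\{\text{slow}\}\le S_m$ and $1+\gamma\ell_m\le\Psi_m$.

*Part (iii).* Put $\Gamma=\sum_my_m\ell_m$. The lag recursion gives
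$$\sum_my_mu_m(t)\ge\rho\lambda_o+\Gamma(t)-\Gamma(t+1).$$
Define $\hat X(0)=X_o(0)$ and $\hat X(t+1)=(\hat X(t)-\rho\lambda_o)_++D_o(t)$. Induction shows that $X_o\le\hat X+\Gamma$. Since $\rho\lambda_o-\alpha_o\ge\varepsilon\lambda_o/2$,
$$\mathbb E_t\hat X(t+1)^2\le\hat X(t)^2+\lambda_o^2+\bar D^2-\varepsilon\lambda_o\hat X(t).$$
Summing over time and using $\mathbb E\Gamma\le\lambda_o/\gamma$ proves the claim. ∎

### B. Proof of Lemma 2

Take any finite set of indices with total weight $\omega=\sum_r\eta_r>0$. Then
$$\Pi:=\prod_r\big((1-\eta_r)I+\eta_rW\big)=\sum_nP(n)W^n ,$$
where $P$ is the law of a sum of independent Bernoulli$(\eta_r)$ variables. This law is log-concave and hence unimodal. Therefore
$$\|A\Pi\|\le\sum_n|P(n-1)-P(n)|=2\max_nP(n).$$

For $|x|\le\pi$ and $\eta\le1/2$, we have $|1-\eta+\eta e^{\mathrm ix}|\le e^{-\eta(1-\eta)(1-\cos x)}\le e^{-\eta x^2/\pi^2}$. Fourier inversion gives
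$$\max_nP(n)\le\frac1{2\pi}\int_{\mathbb R}e^{-\omega x^2/\pi^2}\,dx\le\omega^{-1/2}.$$

If $\omega\ge6$, we can split the indices into three groups of weight at least $\omega/3-1/2\ge\omega/6$ each. All factors commute, so we may assign one factor $A$ to each group. Together with the trivial bound $\|A^3\Pi\|\le8$, this gives
$$\|A^3\Pi\|\le k(\omega):=8\min\{1,(6/\omega)^{3/2}\},\qquad k(0):=8 .$$

Finally, put $\omega_s=\sum_{s<r<t}\eta_r$. The intervals $[\omega_s,\omega_s+\eta_s)$ are disjoint and have length at most $1/2$. Since $k$ is non-increasing,
$$\sum_{s<t}\eta_sk(\omega_s)\le\int_0^\infty k\big((\omega-\tfrac12)_+\big)\,d\omega=4+48+96=148 .\qquad∎$$
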